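# Distribution-Dependent Sample Complexity and the Probability of Shattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every hypothesis class and every distribution, overfitting comes from a fixed part of the distribution whose random samples are shattered. If a binary class has Rademacher complexity $\epsilon$ at sample size $n$, then the distribution has a subpopulation of weight $0.99\epsilon$ from which $m$ points are shattered with probability at least $e^{-m^2/N}$, for all $m\le N=\Omega(\epsilon^2 n)$. The orders of $N$ and of the exponent are optimal. This is a finite-sample form of Talagrand's characterization of Glivenko–Cantelli classes. It leads to a distribution-specific analogue of the VC dimension, the *birthday dimension*, which bounds the Rademacher complexity from both sides without logarithmic factors. The same dimension gives a sample complexity upper bound for large-margin learning with any class. For symmetric classes that are binary or convex, it characterizes the sample complexity of approximate margin-error minimization on the hardest subpopulation.

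## 1. Introduction

In distribution-free learning, shattering is the only obstacle: a class needs many examples exactly when it shatters a large set. We ask whether the same is true for a single distribution at a finite sample size.

Sabato, Srebro and Tishby (2013) proved one direction. If a random sample is likely to be shattered by a symmetric class, then margin-error minimization (MEM) can fail when given half as many examples. For linear classifiers and sub-Gaussian product distributions they matched this with an upper bound, expressed through their margin-adapted dimension $k_\gamma$. They asked what governs the sample complexity of general distributions.

The direct converse of their theorem is false, for two reasons. First, the difficulty may be confined to part of the distribution. Second, shattering is fragile. Under the uniform distribution on a shattered set of size $N$, learning takes about $N$ examples. Yet a sample of size $m$ is shattered only if it has no repeated point, which has probability $e^{-\Theta(m^2/N)}$, as in the birthday problem.

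We prove that these are the only two reasons. Call $Q$ an $\alpha$-subpopulation of $\mu$ if $\alpha Q\le\mu$. Roughly, the birthday dimension $d_\alpha$ is the largest $d$ such that for each $m\le d$, a sample of size $m$ from some $\alpha$-subpopulation is shattered with probability at least $e^{-m^2/d}$. Our main result is that for every binary class, every distribution, and all $\alpha$ and $n$, the Rademacher complexity satisfies
$$
\alpha-\frac{10\,n}{d_\alpha}\;\le\;R_n\;\le\;\alpha+C\sqrt{\frac{d_\alpha+1}{n}}, \tag{1}
$$
where $C$ is a universal constant. The same $\alpha$ appears on both sides. Thus the ability to fit random labels is measured by the weight of the largest shattered subpopulation.

The upper bound also holds for classifiers with a margin, at a single scale. We obtain the following consequences:

- A sample complexity upper bound of $O((d_{\epsilon/2}+1)/\epsilon^2)$ for MEM, for any class and any distribution.
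- For symmetric classes, a lower bound of $\Omega(\sqrt{d_\alpha}+\tau d_\alpha)$ on some $\alpha$-subpopulation, under every labeling. Here $\tau\ge0$ is the optimization tolerance of the learner.
- A finite-sample witness theorem, in which one subpopulation obeys the birthday law at all sample sizes simultaneously.

The lower bound for MEM concerns a subpopulation, and it loses a square root when $\tau=0$. We show that neither limitation can be removed.

### 1.1 Paper Structure

Section 2 reviews earlier work, and Sections 3 and 4 fix the setting and tools. The birthday dimension is defined in Section 5. Section 6 contains the upper bound, and Section 7 the lower bounds and the witness theorem. Section 8 treats the two limitations, and Section 9 gives applications. Deferred proofs are in Appendix A.

## 2. Related Work

The closest result is due to Talagrand (1987, 1996). Under measurability conditions, a binary class fails the uniform law of large numbers for $\mu$ exactly when there is a set of positive measure from which almost every finite sample is shattered. Such a set is called a witness of irregularity. This criterion is qualitative. No witness exists if the VC dimension is finite or if $\mu$ is purely atomic (see Pestov, 2010), however large the sample complexity may be. We are not aware of a previous version in which the size of the shattered samples is linear in the sample complexity.

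Vapnik and Chervonenkis (1971) and Steele (1978) characterize uniform convergence through the number of labelings of a sample and through its largest shattered subset. That subset is selected after the sample is seen, so it does not supply the independent shattered samples used by Sabato et al. (2013). Gollakota, Klivans and Kothari (2023) treat likely shattering as a separate assumption, stronger than large Rademacher complexity. Benedek and Itai (1991) characterize learning when the distribution is known to the learner, which is a different problem.

The distribution-free bound of order $\sqrt{\mathrm{VC}/n}$ is classical (Talagrand, 1994). Logarithmic factors were recently removed from its analogues for real-valued classes (Alon, Hanneke, Moran and Waknine, 2026) and for partial classes (Zou, 2026). We claim no novelty for the distribution-free case of our bound.

Our proof uses the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). Lemma 6 is a Poisson version of the hard-core container lemma of Campos and Samotij (2024), and the idea behind it is theirs. Lemma 11 uses a coupling in the manner of Marton (1986). Theorem 14 refines the conditioning argument used in correlation rounding and in finite de Finetti theorems (Raghavendra and Tan, 2012; Berta, Gavalakis and Kontoyiannis, 2024).

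Blanc and Valiant (2024) also replace a subset chosen from a sample by a distribution chosen in advance. Their theorem covers arbitrary tests on about $n^{1/4}$ of the $n$ points, and they show that a polynomial loss is necessary in that generality. We reach a linear number of points by using the fact that subsets of shattered sets are shattered.

## 3. Problem Setting and Definitions

Let $\mathcal H\subseteq\mathbb R^{\mathcal X}$ be a nonempty class, and let $D$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $D_X$. For $\gamma\ge0$ write
$$
\ell_\gamma(h,D)=\mathbb P_{(X,Y)\sim D}[Yh(X)\le\gamma],\qquad \ell^*_\gamma(D)=\inf_{h\in\mathcal H}\ell_\gamma(h,D).
$$
A sample $S$ is identified with its empirical distribution. We call $h\in\mathcal H$ a *$\tau$-minimizer* if $\ell_\gamma(h,S)\le\ell_\gamma^*(S)+\tau$. The class is *symmetric* if $\mathcal H=-\mathcal H$. It is *binary* if its values are $\pm1$, and in that case we always take $\gamma=0$.

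**Definition 1 (Sample complexity).** $m_\tau(\epsilon,\gamma,D)$ is the least $m\ge1$ with the following property. For every $n\ge m$, with probability at least $3/4$ over $S\sim D^n$, every $\tau$-minimizer $h$ satisfies $\ell_0(h,D)\le\ell_\gamma^*(D)+\epsilon$.

The case $\tau=0$ is the quantity studied by Sabato et al. (2013).

**Definition 2 (Subpopulation).** For $\alpha\in(0,1]$, a distribution $Q$ is an *$\alpha$-subpopulation* of $\mu$ if $\alpha Q(A)\le\mu(A)$ for every event $A$. Equivalently, $\mu=\alpha Q+(1-\alpha)Q'$ for some distribution $Q'$.

For instance, the conditional distribution $\mu_A$ is an $\alpha$-subpopulation whenever $\mu(A)\ge\alpha$.

All spaces are standard Borel. We assume that the events and suprema defined by quantifying over the class are measurable, as they are for countable classes. The letters $c$ and $C$ denote positive universal constants, which may vary between occurrences.

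## 4. Preliminaries

To handle margins we use partial classes (see Alon, Hanneke, Holzman and Moran, 2021). These are nonempty sets $\mathcal F\subseteq\{-1,+1,\star\}^{\mathcal Z}$, where $\star$ means undefined. Let $\Omega=\mathcal Z\times\{\pm1\}$. For a distribution $\mu$ on $\mathcal Z$, let $\bar\mu$ be the distribution on $\Omega$ of a point from $\mu$ with an independent uniform sign.

**Definition 3.** A sequence $(z_i,s_i)_{i\le m}$ in $\Omega$ is *realizable* if some $f\in\mathcal F$ has $f(z_i)=s_i$ for all $i$. A sequence $(z_i)_{i\le m}$ is *shattered* if it is realizable with each of the $2^m$ choices of signs. We write $\mathrm{sh}(Q,m)$ for the probability that a sample from $Q^m$ is shattered.

Splitting a sample into blocks shows that
$$
\mathrm{sh}(Q,k)\le\mathrm{sh}(Q,m)^{\lfloor k/m\rfloor}. \tag{2}
$$

Let $L_n$ be the size of a largest realizable subsequence of a sample from $\bar\mu^n$, and define
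$$
R_n(\mathcal F,\mu)=\frac2n\,\mathbb E L_n-1 .
$$
For a binary class this is the usual Rademacher complexity $\mathbb E\sup_f\frac1n\sum_i\sigma_if(Z_i)$. The following ghost-sample bound is proved in Appendix A.1.

**Lemma 4.** If $\mu_n$ is the empirical distribution of $n$ draws from $\mu$, then
$$
\mathbb E\sup_{f\in\mathcal F}\big[\mu(f=-1)-\mu_n(f\ne+1)\big]\le R_{2n}(\mathcal F,\mu)+\frac1{\sqrt{2n}} .
$$

Besides standard concentration inequalities, we use two known facts.

- *Pajor's lemma* (Pajor, 1985). A set $V\subseteq\{\pm1\}^k$ shatters at least $|V|$ subsets of the $k$ coordinates.
- *Sub-additivity of entropy* (Boucheron, Lugosi and Massart, 2013, Chapter 4). Let $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb E g\ln\mathbb E g$. If $g\ge0$ is a bounded function of $r$ independent variables, then $\mathrm{Ent}(g)\le\sum_{i\le r}\mathbb E\,\mathrm{Ent}_i(g)$, where $\mathrm{Ent}_i$ acts on the $i$th variable only.

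Finally, $\Pi_\nu$ denotes a Poisson process with finite intensity measure $\nu$ of total mass $\|\nu\|$. It is a multiset of $\mathrm{Poisson}(\|\nu\|)$ independent draws from $\nu/\|\nu\|$. Unions of multisets are written as sums.

## 5. The Birthday Dimension

**Definition 5 (Birthday dimension).** Let $p_\alpha(m)$ be the supremum of $\mathrm{sh}(Q,m)$ over all $\alpha$-subpopulations $Q$ of $\mu$. The *birthday dimension* $d_\alpha(\mathcal F,\mu)$ is the supremum of the integers $d\ge1$ such that
$$
p_\alpha(m)\ge e^{-m^2/d}\qquad\text{for }m=1,\dots,d .
$$
It is zero if there is no such integer.

The displayed condition then holds for every integer $1\le d\le d_\alpha$. The dimension is non-increasing in $\alpha$, and it never exceeds the VC dimension of $\mathcal F$. If $\mu$ is uniform on a shattered set of size $M$, then $\lfloor M/2\rfloor\le d_\alpha\le M$, because
$$
\prod_{j<m}(1-j/M)\ge e^{-m^2/M}\qquad\text{for }m\le M/2. \tag{3}
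$$

The dimension is also large under the hypothesis of Sabato et al. (2013). If $\mathrm{sh}(\mu,M)\ge1/2$, then (2) gives $\mathrm{sh}(\mu,m)\ge2^{-2m/M}$ for $m\le M$. Hence
$$
\mathrm{sh}(\mu,M)\ge\tfrac12\quad\Longrightarrow\quad d_1\ge\lfloor M/2\rfloor. \tag{4}
$$

A real-valued class $\mathcal H$ gives rise to two partial classes.

- The class $\mathcal F_\gamma$ is defined on labeled examples. The member corresponding to $h$ equals $+1$ if $yh(x)>\gamma$, equals $-1$ if $yh(x)\le0$, and is undefined otherwise.
- The class $\mathcal G_\gamma$ is defined on $\mathcal X$. The member corresponding to $h$ equals the sign of $h(x)$ if $|h(x)|>\gamma$, and is undefined otherwise.

We write $d^\gamma_\alpha(D_X)=d_\alpha(\mathcal G_\gamma,D_X)$, which does not depend on the labels. If $\mathcal H$ is binary, or is convex and symmetric, then
$$
d_\alpha(\mathcal F_\gamma,D)\le d_\alpha^{\gamma/2}(D_X). \tag{5}
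$$
Indeed, the marginal of an $\alpha$-subpopulation of $D$ is an $\alpha$-subpopulation of $D_X$. It therefore suffices to show that $\mathcal G_{\gamma/2}$ shatters $(x_i)$ whenever $\mathcal F_\gamma$ shatters $(x_i,y_i)$. This is immediate for binary classes. In the convex case, let $h_s$ realize the signs $s$ in $\mathcal F_\gamma$. Then $h=(h_s-h_{-s})/2$ belongs to $\mathcal H$ and satisfies $s_iy_ih(x_i)>\gamma/2$ for all $i$.

## 6. A Distribution-Dependent Upper Bound

We will show that every realizable sequence is almost contained in a subset of $\Omega$ that has measure about $(1+\alpha)/2$ and is described by a few elements of the sequence. A chaining argument over these subsets then bounds $L_n$.

A family of finite multisets is *hereditary* if it is closed under taking sub-multisets. The realizable multisets form such a family. For any hereditary family $\mathcal J$, the probability $q=\mathbb P[\Pi_\nu\in\mathcal J]$ satisfies
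$$
-q\ln q\le\int\big(q-\mathbb P[\Pi_\nu+\omega\in\mathcal J]\big)\,d\nu(\omega). \tag{6}
$$
This is a logarithmic Sobolev inequality for the Poisson process. We include its short proof in Appendix A.2.

**Lemma 6 (Containers).** Let $\mathcal I$ be a nonempty hereditary family on $\Omega$, let $\lambda$ be a finite measure on $\Omega$, and let $\delta\in(0,1)$. There are sets $\mathcal C_\lambda(T)\subseteq\Omega$, one for each $T\in\mathcal I$, such that:

(a) Every $I\in\mathcal I$ has a sub-multiset $T$ with $|T|\le\|\lambda\|/\delta$ and $I\setminus T\subseteq\mathcal C_\lambda(T)$.

(b) For every $T\in\mathcal I$ and every measurable $E\subseteq\mathcal C_\lambda(T)$, we have $\mathbb P[\Pi_{\lambda|_E}\in\mathcal I]\ge e^{-\delta\lambda(E)}$.

**Proof.** Let $p(T)=\mathbb P[T+\Pi_\lambda\in\mathcal I]$. The process is empty with probability $e^{-\|\lambda\|}$, so $p(T)\ge e^{-\|\lambda\|}$ for $T\in\mathcal I$. Define
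$$
\mathcal C_\lambda(T)=\{\omega: p(T+\omega)\ge(1-\delta)p(T)\}.
$$

For (a), start from $T=\emptyset$. While some element of $I\setminus T$ lies outside $\mathcal C_\lambda(T)$, add it to $T$. At all times $e^{-\|\lambda\|}\le p(T)\le(1-\delta)^{|T|}$, so $|T|\le\|\lambda\|/\delta$.

For (b), write $\Pi_\lambda=\Pi+W$, where $\Pi$ consists of the points in $E$ and $W$ is independent of $\Pi$. Let $q^*=\mathbb P[\Pi\in\mathcal I]$ and $q_W=\mathbb P[T+W+\Pi\in\mathcal I\mid W]$. By heredity, $q_W\le q^*$. Applying (6) to the family $\{J:T+W+J\in\mathcal I\}$ gives
$$
q_W\ln\frac1{q^*}\le-q_W\ln q_W\le\int_E\big(q_W-\mathbb P[T+W+\Pi+\omega\in\mathcal I\mid W]\big)\,d\lambda(\omega).
$$
Averaging over $W$,
$$
p(T)\ln\frac1{q^*}\le\int_E\big(p(T)-p(T+\omega)\big)\,d\lambda(\omega)\le\delta\lambda(E)\,p(T).\qquad\blacksquare
$$

By part (b), random signs are fairly likely to be realizable on a region where a container allows both signs. The next lemma shows that this is impossible unless the region is often shattered.

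**Lemma 7.** Suppose that $\mathrm{sh}(Q,m)\le e^{-\theta m}$ for some $m\ge1$ and $\theta\in(0,1]$. Then for every $s\ge8m$, the process $\Pi_{s\bar Q}$ is realizable with probability at most $e^{-\theta s/8}$.

**Proof.** Condition on the points of the process without their signs. By Pajor's lemma, the fraction of sign vectors that are realizable is at most the fraction of subsequences that are shattered. A uniformly random subsequence consists of $K\sim\mathrm{Poisson}(s/2)$ independent draws from $Q$. By (2), the probability in question is therefore at most
$$
\mathbb E\,\mathrm{sh}(Q,K)\le\mathbb E\,e^{\theta(m-K)}=\exp\Big(\theta m-\frac s2(1-e^{-\theta})\Big)\le\exp\Big(\theta m-\frac{\theta s}4\Big)\le e^{-\theta s/8}.\qquad\blacksquare
$$

We now apply Lemma 6 repeatedly, each time concentrating $\lambda$ on the region where both signs are still allowed.

**Lemma 8.** Suppose that $d_\alpha=d_\alpha(\mathcal F,\mu)$ is finite, and let $t=144(d_\alpha+1)$. To each list $T_1,\dots,T_k$ of finite multisets in $\Omega$ one can assign a set $B(T_1,\dots,T_k)\subseteq\Omega$, equal to $\Omega$ when $k=0$, such that:

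(a) $\bar\mu(B(T_1,\dots,T_k))\le\frac{1+\alpha}2+2^{-k}$.

(b) For every realizable $(\omega_i)_{i\in I}$ and every $k$, there are $J_1,\dots,J_k\subseteq I$, each of size at most $t$, such that $\omega_i\in B(\omega_{J_1},\dots,\omega_{J_k})$ for all $i\in I\setminus\bigcup_jJ_j$.

**Proof.** Let $N=d_\alpha+1$. By Definition 5 there is an $m\le N$ with $p_\alpha(m)<e^{-m^2/N}$. Set $\theta=m/N$ and $\delta=\theta/9$, and let $\mathcal I$ be the family of realizable multisets.

Suppose that $B=B(T_1,\dots,T_{k-1})$ has been defined. Let $A$ be its *ambiguous region*, the set of $z$ for which both $(z,+1)$ and $(z,-1)$ lie in $B$. Define $B'=B(T_1,\dots,T_k)$ as follows. If $T_k\notin\mathcal I$, let $B'=\emptyset$. If $T_k\in\mathcal I$ and $\mu(A)=0$, let $B'=B$. Otherwise let
$$
\lambda=16m\,\overline{\mu_A},\qquad B'=B\cap\mathcal C_\lambda(T_k).
$$
Since $\|\lambda\|/\delta=t$, part (b) follows from Lemma 6(a) by induction on $k$.

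Let $A'\subseteq A$ be the ambiguous region of $B'$. We claim that $\mu(A')\le\max(\alpha,\mu(A)/2)$. Only the last case of the construction needs an argument. If the claim fails, then $Q=\mu_{A'}$ is an $\alpha$-subpopulation, so $\mathrm{sh}(Q,m)\le e^{-\theta m}$. Moreover, the restriction of $\lambda$ to $A'\times\{\pm1\}$ is $s\bar Q$, where $s=16m\,\mu(A')/\mu(A)\ge8m$. Lemmas 6(b) and 7 then give the contradiction
$$
e^{-\theta s/9}\le\mathbb P[\Pi_{s\bar Q}\in\mathcal I]\le e^{-\theta s/8}.
$$

By induction, $\mu(A')\le\max(\alpha,2^{-k})$. Part (a) follows because $\bar\mu(B')\le(1+\mu(A'))/2$. $\blacksquare$

A union bound over all descriptions would now give our theorem with an extra logarithm. To avoid it, we take the short descriptions from small initial segments of the sample.

**Theorem 9.** For every partial class $\mathcal F$, every distribution $\mu$, every $\alpha\in(0,1]$ and every $n\ge1$,
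$$
R_n(\mathcal F,\mu)\le\alpha+C\sqrt{\frac{d_\alpha(\mathcal F,\mu)+1}{n}} .
$$

**Proof.** Let $t$ be as in Lemma 8, and put $b=(1+\alpha)/2$. Since $R_n\le1$, we may assume that $n>4t$. Let $K$ be the least integer with $4^Kt\ge n$, and set $n_k=\min(4^kt,n)$. Then
$$
2^{-K}\le\sqrt{t/n}\le2^{1-k}\qquad\text{for }k\le K. \tag{7}
$$

Draw $\omega_1,\dots,\omega_n$ from $\bar\mu$. Let $\bar\mu_n$ be their empirical distribution, and let $\xi=\bar\mu_n-\bar\mu$. Choose $I\subseteq[n]$ uniformly among the largest realizable index sets. Then $|I|=L_n$, and the pairs $(\omega_i,\mathbf 1[i\in I])$ are exchangeable.

A *description of level $k$* is a list $J_1,\dots,J_k$ of subsets of $[n_k]$, each of size at most $t$. There are at most $(e4^k)^{tk}\le e^{3tk^2}$ such descriptions. A description *names* the indices in $\bigcup_jJ_j$, and it determines the sets $B=B(\omega_{J_1},\dots,\omega_{J_k})$ and $\hat B=\{i:\omega_i\in B\}$.

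For each $k\le K$, apply Lemma 8(b) to $I\cap[n_k]$. This gives a description of level $k$, with set $B_k$, such that $\hat B_k$ contains every unnamed index of $I\cap[n_k]$. Let $B_0=\Omega$.

*Step 1: each $\hat B_k$ contains most of $I$.* Fix $k<K$ and a description of level $k$. Condition on the multiset of all $n$ pairs and on the pairs at the named positions. This determines $B$, and also the number $w$ of unnamed indices in $I\setminus\hat B$. The unnamed pairs are in uniformly random order, and at least $n_k-tk\ge n_k/2$ positions in $[n_k]$ are unnamed. Hence those $w$ indices all avoid $[n_k]$ with probability at most $(1-w/n)^{n_k/2}$. This is at most $e^{-5tk^2}$ when $w\ge10k^24^{-k}n$.

Take a union bound over descriptions and levels. With probability at least $1-\sum_{k\ge1}e^{-2tk^2}\ge3/4$,
$$
|I\setminus\hat B_k|\le tk+10k^24^{-k}n\le Ck2^{-k}n\qquad\text{for all }k\le K. \tag{8}
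$$
The case $k=K$ is included because $n_K=n$, so that $|I\setminus\hat B_K|\le tK$ always.

*Step 2: deviations of described sets.* Fix descriptions of levels $k$ and $k-1$, with sets $B$ and $B'$. Let $E$ be one of $B$, $B\setminus B'$ and $B'\setminus B$. Given the points at the named positions, of which there are at most $2tk$, the set $E$ is fixed. Replacing these points by fresh draws changes the empirical measure of $E$ by at most $2tk/n$.

Put $u=8tk^2$. Bernstein's inequality, solved in terms of the empirical measure, shows that $|\xi(E)|\le C(\sqrt{\bar\mu_n(E)u/n}+u/n)$ except with probability $2e^{-u}$. There are at most $3e^{6tk^2}$ sets $E$ at level $k$. By a union bound and (7), with probability at least $3/4$ all these sets, at all levels $1\le k\le K$, satisfy
$$
|\xi(E)|\le C\Big(k\sqrt{\bar\mu_n(E)}+k^22^{-k}\Big)\sqrt{t/n}. \tag{9}
$$

*Step 3: chaining.* Suppose that (8) and (9) hold and that $|I|\ge bn$. Lemma 8(a), (7) and (9) give $\bar\mu_n(B_k)\le b+Ck2^{-k}$. Therefore
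$$
|\hat B_k\setminus I|=|\hat B_k|-|I|+|I\setminus\hat B_k|\le Ck2^{-k}n .
$$
Together with (8), this shows that each $\hat B_k$ is close to $I$. It follows that $\bar\mu_n(B_k\triangle B_{k-1})\le Ck2^{-k}$, the case $k=1$ being trivial. Since $\xi(B_0)=0$, (9) gives
$$
\xi(B_K)=\sum_{k=1}^K\big[\xi(B_k\setminus B_{k-1})-\xi(B_{k-1}\setminus B_k)\big]\le C\sqrt{t/n}\,\sum_{k\ge1}\big(k^{3/2}2^{-k/2}+k^22^{-k}\big).
$$
The series converges. By Lemma 8(a) and (7),
$$
\frac{|I|}n\le\bar\mu(B_K)+\xi(B_K)+\frac{tK}n\le b+C\sqrt{t/n}.
$$

The final bound also holds if $|I|<bn$. Thus $L_n\le bn+C\sqrt{tn}$ with probability at least $1/2$. Changing one $\omega_i$ changes $L_n$ by at most one, so $\mathrm{Var}(L_n)\le n/2$ by the Efron–Stein inequality. Chebyshev's inequality now gives $\mathbb EL_n\le bn+C\sqrt{tn}+\sqrt n$, which proves the theorem. $\blacksquare$

**Corollary 10 (Sample complexity upper bound).** For every $\mathcal H$, $D$, $\gamma\ge0$, $\epsilon\in(0,1)$ and $\tau\le\epsilon/4$,
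$$
m_\tau(\epsilon,\gamma,D)\le C\,\frac{d_{\epsilon/2}(\mathcal F_\gamma,D)+1}{\epsilon^2}.
$$
If $\mathcal H$ is binary, or convex and symmetric, the dimension may be replaced by $d_{\epsilon/2}^{\gamma/2}(D_X)$.

**Proof.** Let $d=d_{\epsilon/2}(\mathcal F_\gamma,D)$. For $\mathcal F_\gamma$, the supremum in Lemma 4 is $\sup_h[\ell_0(h,D)-\ell_\gamma(h,S)]$. By Theorem 9 and McDiarmid's inequality, it is at most $\epsilon/2+C\sqrt{(d+1)/n}$ with probability at least $7/8$.

Fix $h^*$ with $\ell_\gamma(h^*,D)\le\ell_\gamma^*(D)+\epsilon/8$. By Hoeffding's inequality, $\ell_\gamma(h^*,S)\le\ell_\gamma(h^*,D)+C/\sqrt n$ with probability at least $7/8$. When both events hold, every $\tau$-minimizer has error at most $\ell^*_\gamma(D)+7\epsilon/8+C\sqrt{(d+1)/n}$. The last assertion follows from (5). $\blacksquare$

## 7. A Distribution-Dependent Lower Bound

The probabilities in Definition 5 can be exponentially small. We first show that they nevertheless force a typical sample to be almost entirely shattered. We then derive the lower bounds and the witness theorem.

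### 7.1 From Rare Shattering to Typical Near-Shattering

Let $\Delta_k(Q)$ be the least number of points that must be deleted from a sample drawn from $Q^k$ to leave a shattered sequence. Adding points cannot decrease this number.

**Lemma 11.** For all integers $1\le d\le d_\alpha(\mathcal F,\mu)$ and $k\ge1$, there is an $\alpha$-subpopulation $Q$ with $\mathbb E\Delta_k(Q)\le10k^2/d$.

**Proof.** The claim is trivial if $2k>d$. Otherwise choose an $\alpha$-subpopulation $Q$ with $\mathrm{sh}(Q,2k)\ge e^{-5k^2/d}$. Let $(W_1,\dots,W_{2k})$ have the distribution $Q^{2k}$ conditioned on being shattered. Let $r_i$ be the density, with respect to $Q$, of $W_{i+1}$ given $W_1,\dots,W_i$. With $\phi(r)=r\ln r-r+1$, the chain rule for relative entropy gives
$$
\sum_{i=0}^{2k-1}\mathbb E\int\phi(r_i)\,dQ=\ln\frac1{\mathrm{sh}(Q,2k)}\le\frac{5k^2}d. \tag{10}
$$

Generate the $W_i$ one at a time, together with variables $V_i$. Given the entire past, $V_{i+1}$ is blank with probability $1/2$, and is drawn from $Q$ otherwise. Couple it to $W_{i+1}$ so that the two agree with probability $\int\min(1/2,r_i)\,dQ$. The conditional probability that $V_{i+1}$ is neither blank nor equal to $W_{i+1}$ is then at most
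$$
\int(\tfrac12-r_i)_+\,dQ\le\int\phi(r_i)\,dQ .
$$
Here we used $\phi\ge0$ and $r\ln r\ge-1/2$.

After these disagreements are deleted, the non-blank $V_i$ form a subsequence of a shattered sequence. Before the deletion they are $K\sim\mathrm{Bin}(2k,1/2)$ independent draws from $Q$. Hence $\mathbb E\Delta_K(Q)\le5k^2/d$. The lemma follows since $\mathbb P[K\ge k]\ge1/2$. $\blacksquare$

### 7.2 A Lower Bound on the Rademacher Complexity

**Theorem 12.** For every binary class, every $\mu$, $\alpha$ and $n$, and every integer $1\le d\le d_\alpha$,
$$
R_n\ge\alpha-\frac{10n}d\qquad\text{and}\qquad R_n\ge\frac14\min\Big(\alpha,\frac{\lfloor d/20\rfloor}n\Big).
$$

**Proof.** Given the sample, fix a largest shattered subsequence, and let $v$ be its size. Choose a hypothesis that matches the random signs on this subsequence and depends on no other sign. The remaining terms have mean zero, so $nR_n\ge\mathbb Ev$. Also, for any $\alpha$-subpopulation $Q$, a sample from $\mu^n$ contains $K\sim\mathrm{Bin}(n,\alpha)$ independent draws from $Q$.

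Lemma 11 with $k=n$ gives $\mathbb Ev\ge\alpha n-10n^2/d$, which is the first bound.

For the second bound we may assume that $k=\lfloor d/20\rfloor$ is positive. For the $Q$ of Lemma 11, a sample of size $k$ has a shattered subsequence of expected size at least $k/2$. By symmetry, a sample of size $j\le k$ has one of expected size at least $j/2$. Since $\min(K,k)\ge k(1-(1-1/k)^K)$, we get
$$
\mathbb Ev\ge\tfrac12\mathbb E\min(K,k)\ge\tfrac k2\big(1-e^{-\alpha n/k}\big)\ge\tfrac14\min(\alpha n,k).\qquad\blacksquare
$$

Theorems 9 and 12 prove (1). They also show that for $\epsilon\le1/5$, the least $n$ with $R_n\le\epsilon$ lies between $\lfloor d_{5\epsilon}/20\rfloor/(4\epsilon)$ and $C(d_{\epsilon/2}+1)/\epsilon^2$. Both powers of $\epsilon$ occur. The functions with at most $d$ positive points give order $d/\epsilon$ under an atomless distribution. The class of all functions on $d$ equally likely points gives order $d/\epsilon^2$.

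### 7.3 A Sample Complexity Lower Bound for Symmetric Classes

We combine Lemma 11 with the symmetry argument of Sabato et al. (2013, Section 7.1).

**Theorem 13.** Let $\mathcal H$ be symmetric, let $\tau\in[0,1]$, and let $d$ be an integer with $1\le d\le d^\gamma_\alpha(D_X)$. There is an $\alpha$-subpopulation $Q_X$ of $D_X$ such that, for every $Q$ with marginal $Q_X$ and every $\epsilon<\frac12-\ell_\gamma^*(Q)$,
$$
m_\tau(\epsilon,\gamma,Q)\ge\max\Big(\sqrt{d/120},\ \tau d/120\Big).
$$

**Proof.** Let $n$ be the integer part of the right-hand side. We may assume that $n\ge1$. Take $Q_X$ from Lemma 11, applied to $\mathcal G_\gamma$ with $k=2n$. Since $\Delta_{2n}$ is an integer, Markov's inequality gives
$$
\mathbb P[\Delta_{2n}>\tau n]\le\frac{40n^2}{d\max(1,\tau n)}\le\frac13 .
$$

Draw $S$ and $S'$ independently from $Q^n$, and suppose that their $2n$ points have $\Delta_{2n}\le\tau n$. Then some $h\in\mathcal H$ satisfies $yh(x)>\gamma$ on $S$ and $yh(x)<-\gamma$ on $S'$, with at most $\tau n$ exceptions. Thus $h$ is a $\tau$-minimizer for $S$, and $-h$ is a $\tau$-minimizer for $S'$. Since $\ell_0(h,Q)+\ell_0(-h,Q)\ge1$, one of the two has error at least $1/2$.

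The two samples have the same distribution. So with probability at least $1/3$, a sample of size $n$ has a $\tau$-minimizer with error at least $1/2$. Hence $m_\tau(\epsilon,\gamma,Q)\ge n+1$. $\blacksquare$

### 7.4 A Single Witness for All Sample Sizes

Definition 5 allows the subpopulation to depend on $m$. The next theorem, proved in Appendix A.3, removes this dependence at a small cost in weight.

**Theorem 14.** Let $d$ be an integer with $1\le d\le d_\alpha(\mathcal F,\mu)$, and let $\beta\in(0,1/2]$. There is a $(1-\beta)\alpha$-subpopulation $Q$ of $\mu$ such that $\mathrm{sh}(Q,m)\ge e^{-2000m^2/d}$ for all $1\le m\le\beta^2d/1000$.

**Corollary 15 (Finite-sample witness).** Suppose that $R_n(\mathcal F,\mu)\ge\epsilon>0$. Let $\beta\in(0,1)$ and $N=c\beta^4\epsilon^2n$. Then $\mu$ has a $(1-\beta)\epsilon$-subpopulation $Q$ with
$$
\mathrm{sh}(Q,m)\ge e^{-m^2/N}\qquad\text{for all }1\le m\le N .
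$$

**Proof.** Let $\alpha=(1-\beta/2)\epsilon$. Theorem 9 gives $d_\alpha+1\ge(\beta\epsilon/2C)^2n$. There is nothing to prove if $N<1$. Otherwise, for a small enough $c$, there is an integer $d\le d_\alpha$ with $d\ge4000N/\beta^2$. Apply Theorem 14 with $\beta/2$ in place of $\beta$. $\blacksquare$

For fixed $\beta$ the corollary is optimal up to constants. The class of all functions on $M\le n$ equally likely points has $R_n\ge c\sqrt{M/n}$. On the other hand, by Maclaurin's inequality, $m$ independent draws from any distribution on $M$ points satisfy
$$
\mathbb P[\text{the draws are distinct}]\le e^{-m(m-1)/(2M)}. \tag{11}
$$
The weight also cannot exceed $\epsilon$. This is seen from a class that is unrestricted on an atomless region of mass $\epsilon$ and fixed elsewhere.

Talagrand's witness for binary classes is the limiting case. Suppose that $R_n\ge\epsilon$ for infinitely many $n$. The corollary gives functions $0\le g_j\le1$ with $\int g_j\,d\mu\to\epsilon$, such that for each $m$ the integral of $g_j^{\otimes m}$ over the non-shattered $m$-tuples tends to zero. Pass to a subsequence that converges weakly in $L_2(\mu)$ to some $g$. Then $g_j^{\otimes m}$ converges weakly to $g^{\otimes m}$. Hence almost every finite sample from $\{g>0\}$ is shattered, and this set has measure at least $\epsilon$.

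## 8. On the Limitations of Shattering

Theorem 13 passes to a subpopulation, and for exact minimization it gives only $\sqrt d$. We show that both features are necessary.

**Theorem 16.** Let $D_X$ be uniform on $[0,1]$.

(a) There is a symmetric binary class with $d^0_{1/2}(D_X)=\infty$ such that $m_\tau(\epsilon,0,D)\le C/\epsilon^2$ for every labeling $D$ of $D_X$, all $\epsilon\in(0,1)$ and all $\tau\le\epsilon/4$.

(b) For every $M\ge2$ there are a symmetric binary class with $d^0_1(D_X)\ge\lfloor M/2\rfloor$ and a labeling $D$ with $\ell_0^*(D)=0$, such that $m_0(\epsilon,0,Q)\le2\sqrt M+2$ for every subpopulation $Q$ of $D$ and every $\epsilon\ge0$.

**Proof.** In both parts, each hypothesis equals a constant, its *type*, outside a finite exceptional set. Both types $\pm1$ are allowed.

(a) Allow every finite exceptional set that lies within one half of the interval. Samples from one half are almost surely shattered, so $d^0_{1/2}=\infty$.

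Let $p_j$ be the probability that $Y=-1$ and $X$ lies in half $j$, and let $p=p_1+p_2$. Types $+1$ and $-1$ have errors $p$ and $1-p$. With probability at least $3/4$, their best training errors are within $C/\sqrt n$ of $\min(p_1,p_2)$ and $\frac12-\max(p_1,p_2)$ respectively. The second number minus the first is $\frac12-p$. So a $\tau$-minimizer can have the worse type only if $|\frac12-p|\le\tau+C/\sqrt n$. Its excess error is then $|1-2p|\le\epsilon/2+C/\sqrt n$.

(b) Divide the interval into $M$ equal cells, and allow the exceptional sets with at most one point in each cell. Points in distinct cells are shattered, so (3) gives the bound on the dimension.

Let all labels be $+1$. Once two distinct sample points share a cell, every exact minimizer has type $+1$, and hence has zero error. By (11), this happens with probability at least $1-e^{-2}>3/4$ when $n\ge2\sqrt M+1$. $\blacksquare$

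## 9. Conclusions

Let $\mathcal H$ be symmetric, and either binary or convex. Suppose that $0<\epsilon<\frac12-\ell_\gamma^*(D)/\alpha$ and $\tau\le\epsilon/4$. Corollary 10 and Theorem 13 give
$$
c\Big(\sqrt{d_\alpha^\gamma(D_X)}+\tau\,d_\alpha^\gamma(D_X)\Big)\;\le\;\sup_Q\,m_\tau(\epsilon,\gamma,Q)\;\le\;C\,\frac{d^{\gamma/2}_{\alpha\epsilon/2}(D_X)+1}{\epsilon^2}, \tag{12}
$$
where $Q$ ranges over the $\alpha$-subpopulations of $D$. For the lower bound, give the $Q_X$ of Theorem 13 the conditional labels of $D$, and note that $\ell^*_\gamma(Q)\le\ell^*_\gamma(D)/\alpha$. For the upper bound, note that an $(\epsilon/2)$-subpopulation of $Q_X$ is an $(\alpha\epsilon/2)$-subpopulation of $D_X$.

For fixed $\epsilon$ and $\tau>0$, both sides of (12) are linear in the birthday dimension, taken at weights and margins that differ by constant factors. We close with three applications.

**Example 1 (Linear classifiers).** Let $\mathcal H$ consist of the maps $x\mapsto\langle w,x\rangle$ with $\|w\|_2\le1$, and let $\gamma>0$. The margin-adapted dimension $k_\gamma$ is the least $k\ge1$ such that $\mathbb E\|O_VX\|^2\le\gamma^2k$ for the orthogonal projection $O_V$ onto some subspace $V$ of codimension at most $k$. Appendix A.4 shows that $d_\alpha^\gamma\le Ck_\gamma/\alpha$ for every distribution.

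For sub-Gaussian product distributions with a bounded relative moment, Sabato et al. (2013, Sections 7.2 and 7.4) show that $c'k_\gamma-C'$ points are shattered with margin at least $\gamma$ with probability at least $1/2$. The constants depend only on the relative moment. Apply this at margin $2\gamma$, and use (4) and $k_\gamma\le4k_{2\gamma}$. It follows that for fixed $\alpha$, the quantity $d_\alpha^\gamma+1$ has the same order as $k_\gamma$ on this family. The birthday dimension thus extends $k_\gamma$ to arbitrary classes and distributions.

**Example 2 (One hard labeling makes all labelings hard).** Let $\mathcal H$ be a symmetric binary class. Suppose that under some labeling of $D_X$, empirical risk minimization needs $m$ examples to reach excess error $\epsilon$. Corollary 10 gives $d^0_{\epsilon/2}\ge c\epsilon^2m-1$. By the proof of Theorem 13, for each $\tau>0$ there is a subpopulation of weight $\epsilon/2$ that is hard under *every* labeling. With probability at least $1/3$, a sample of $\Omega(\tau\epsilon^2m)$ examples from it has a $\tau$-minimizer that is no better than guessing.

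**Example 3 (Bounded real-valued classes).** Let $\mathcal U\subseteq[0,1]^{\mathcal Z}$, and let $1/\epsilon$ be an integer. Rounding gives, for each $g\in\mathcal U$,
$$
\int g\,d\mu-\int g\,d\mu_n\le2\epsilon+\epsilon\sum_{j=1}^{1/\epsilon}\big[\mu(g\ge j\epsilon)-\mu_n(g>(j-1)\epsilon)\big].
$$
Suppose that the supremum of the left-hand side over $\mathcal U$ has expectation at least $4\epsilon$. Then for some $j$, the supremum of the bracket has expectation at least $2\epsilon$. Consider the partial class with value $-1$ where $g\ge j\epsilon$ and value $+1$ where $g\le(j-1)\epsilon$. By Lemma 4 and Theorem 9, it has $d_\epsilon\ge c\epsilon^2n-1$. Theorem 14 then gives a finite-sample witness of weight $\epsilon/2$, shattered at two fixed levels that are $\epsilon$ apart.

The birthday dimension does not determine the exact dependence on $\epsilon$, as the examples after Theorem 12 show. It also remains to compute the dimension for specific nonlinear classes. Our results reduce that task to estimating one quantity, the probability that a random sample from a subpopulation is shattered.

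## Appendix A. Proofs Omitted from the Text

### A.1 Proof of Lemma 4

Let $\mu_n'$ be an independent copy of $\mu_n$. By Jensen's inequality, the left-hand side is at most
$$
\mathbb E\sup_f\big[\mu_n'(f=-1)+\mu_n(f=+1)\big]-1=\frac{\mathbb EL}n-1 .
$$
Here $L$ is the size of a largest realizable subsequence of $2n$ independent points, exactly $n$ of which have the sign $+1$. If the signs are instead independent and $P$ of them are positive, then changing $|P-n|$ of them gives the balanced model. Each change alters the largest realizable size by at most one. Thus $\mathbb EL\le\mathbb EL_{2n}+\mathbb E|P-n|\le\mathbb EL_{2n}+\sqrt{n/2}$. $\blacksquare$

### A.2 Proof of Inequality (6)

Let
$$
q(s)=\mathbb P[\Pi_{s\nu}\in\mathcal J]=e^{-s\|\nu\|}\sum_{k\ge0}\frac{s^k}{k!}\,\nu^{k}(\mathcal J),
$$
where $\nu^k(\mathcal J)$ is the product measure of the $k$-tuples whose multiset lies in $\mathcal J$. Differentiating the series shows that the right-hand side of (6) equals $-q'(1)$.

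Write $\Pi_\nu$ as a sum of $r$ independent processes $\Pi^1,\dots,\Pi^r$ of intensity $\nu/r$. Let $g$ be the indicator of $\Pi_\nu\in\mathcal J$, and let $g_1=\mathbb E[g\mid\Pi^2,\dots,\Pi^r]$. Sub-additivity of entropy gives
$$
-q\ln q=\mathrm{Ent}(g)\le r\,\mathbb E[-g_1\ln g_1].
$$
By heredity, $g_1=0$ unless $\Pi^2+\dots+\Pi^r\in\mathcal J$. Since $-x\ln x\le1-x$, it follows that
$$
-g_1\ln g_1\le\mathbf 1[\Pi^2+\dots+\Pi^r\in\mathcal J]-g_1 .
$$
Therefore $-q\ln q\le r\,(q(1-1/r)-q(1))$. Let $r\to\infty$. $\blacksquare$

### A.3 Proof of Theorem 14

We may assume that $\beta^2d\ge1000$. Choose an even integer $k$ with $\beta^2d/16\le k\le\beta^2d/8$. Choose an $\alpha$-subpopulation $Q_0$ with $\mathrm{sh}(Q_0,2k)\ge e^{-5k^2/d}$, and define $W_i$ and $r_i$ from $Q_0$ as in Lemma 11. Write $\mathbb E_i$ for expectation given $W_1,\dots,W_i$, and let $a_i=\mathrm{KL}(r_iQ_0\,\|\,Q_0)$.

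The $W_i$ are exchangeable, so $\mathbb E_ir_{i+j}=r_i$. Consequently
$$
\mathbb E_i\,\mathrm{KL}(r_{i+j}Q_0\,\|\,r_iQ_0)=\mathbb E_ia_{i+j}-a_i . \tag{13}
$$
In particular $(a_i)$ is a nonnegative submartingale. Its means are non-decreasing, so (10) gives $\mathbb Ea_k\le5k/d$.

Call a time $i\le k/2$ *good* if $\mathbb E_ia_{i+j}-a_i\le30j/d$ for all $j\le k/2$. Start at time $0$. From a time $i\le k/2$ that is not good, jump to $i+j$, where $j$ is the least value violating the condition. Stop on reaching a good time or a time larger than $k/2$. This defines a stopping time $\rho\le k$.

Along the visited times, $a_i-30i/d$ is a submartingale. Optional stopping therefore gives
$$
\frac{30}d\,\mathbb E\rho\le\mathbb Ea_\rho\le\mathbb Ea_k\le\frac{5k}d .
$$
By Markov's inequality, each of the events $\rho>k/2$ and $a_\rho>15k/d$ has probability at most $1/3$. Fix a history $W_1,\dots,W_\rho$ for which neither occurs, and let $P=r_\rho Q_0$.

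Let $M\le k/2$. By the chain rule, (13) and the goodness of $\rho$, the conditional law of $W_{\rho+1},\dots,W_{\rho+M}$ has relative entropy at most $\sum_{j<M}30j/d\le15M^2/d$ with respect to $P^M$. This law is supported on shattered sequences, so its relative entropy is at least $\ln(1/\mathrm{sh}(P,M))$. Hence
$$
\mathrm{sh}(P,M)\ge e^{-15M^2/d}\qquad\text{for all }M\le k/2. \tag{14}
$$

By Pinsker's inequality, the total variation distance between $P$ and $Q_0$ is at most $\sqrt{15k/(2d)}\le\beta$. Let $Q$ be the measure $\min(P,Q_0)$, normalized to have mass one. It is a $(1-\beta)$-subpopulation of both $P$ and $Q_0$, and hence a $(1-\beta)\alpha$-subpopulation of $\mu$.

Fix $1\le m\le\beta^2d/1000$, so that $8m\le k/2$. Put
$$
x=\mathrm{sh}(Q,m),\qquad y=e^{-960m^2/d},\qquad u=e^{-2m}.
$$
Since $1-\beta\ge1/2$, Hoeffding's inequality shows that a sample from $P^{8m}$ contains fewer than $m$ draws from the component $Q$ with probability at most $u$. By (14), $y\le x+(1-x)u$. Also $y\ge e^{-m}\ge2u\ge(1+y)u$, which implies $y-u\ge y^2(1-u)$. We conclude that
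$$
x\ge\frac{y-u}{1-u}\ge y^2\ge e^{-2000m^2/d}.\qquad\blacksquare
$$

### A.4 Proof of the Upper Bound in Example 1

Let $k=k_\gamma$, and let $V$ be the corresponding subspace. Suppose that $\mathcal G_\gamma$ shatters $x_1,\dots,x_v$. The space $U=\{a\in\mathbb R^v:\sum_ia_ix_i\in V\}$ has dimension at least $v-k$. For $a\in U$, pairing $\sum_ia_ix_i$ with a classifier that realizes the signs of $a$ gives
$$
\gamma\|a\|_1\le\Big\|\sum_ia_iO_Vx_i\Big\| .
$$

Let $a$ be a standard Gaussian vector in $U$. Its coordinate variances lie in $[0,1]$ and sum to $\dim U$, so $\mathbb E\|a\|_1\ge\sqrt{2/\pi}\,(v-k)$. The right-hand side has second moment at most $\sum_i\|O_Vx_i\|^2$. Thus
$$
v\le k+\frac2\gamma\Big(\sum_i\|O_Vx_i\|^2\Big)^{1/2}.
$$

Now let $20\le d\le d_\alpha^\gamma$ and $j=\lfloor d/20\rfloor$. By Lemma 11, a sample of size $j$ from some $\alpha$-subpopulation $Q$ has a shattered subsequence of expected size at least $j/2$. Since $\mathbb E_Q\|O_VX\|^2\le\gamma^2k/\alpha$, we obtain $j/2\le k+2\sqrt{jk/\alpha}$. Hence $d\le Ck/\alpha$. $\blacksquare$
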